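# Separating spatial dependence from a functional covariate: minimax rates and a transition at the standard bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary responses on a lattice can cluster because neighbors interact, or because neighbors have similar covariate curves. We determine how well these two sources can be separated from one observed field of $n$ sites. The curves may have any spatial structure, the regression parameter function is neither truncated nor smooth, and no mixing condition is imposed. Suppose that the curves have norm at most one and the regression parameter has norm at most $B$. In the centered autologistic model, the worst-case minimax error for the dependence parameter is $n^{-1/2}+B^2/n$ inside the standard bound and $n^{-1/2}+(B^2/n)^{2/3}$ beyond it, up to logarithmic factors. The second rate is proved sharp for $B^2\le n^{1/2}$. In the uncentered model we obtain the exact order $n^{-1/2}+B^2\lambda_n$ for every bounded-degree graph and every design with a regular spectrum, where $\lambda_n$ is the $n$-th eigenvalue of the design. We also construct asymptotically valid confidence intervals at every strength of dependence.

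## 1. Introduction

Generalized functional linear models relate a scalar response to a covariate curve. Under independence their theory is well developed; see Müller and Stadtmüller (2005) and Dou, Pollard and Zhou (2012). For binary responses on a lattice, direct dependence is commonly described by the autologistic model of Besag (1974) or its centered version (Caragea and Kaiser, 2009).

Kim, Kaiser and Dai (2024) combined the centered model with a functional covariate. Their main results concern independent repetitions of a lattice and a basis expansion truncated at a slowly growing level. They close with two problems: to remove the truncation, and to separate direct dependence from dependence induced by spatially structured covariates. The two problems are linked, since any omitted part of a spatially structured covariate can pass for direct dependence. This article addresses both, for the dependence parameter $\eta$.

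Existing results do not determine the attainable accuracy. The central limit theorems of Comets and Janžura (1998) and Deb (2025) allow strong dependence, but concern finitely many parameters. Following Daskalakis, Dikkala and Panageas (2019), Dagan et al. (2021) obtain the error $(p\log n/n)^{1/2}$ for $p$ covariates, and entropy bounds for general classes. These bounds tie the error in $\eta$ to the error in the fitted regression. Miles and Bhattacharya (2026) treat sparse regression coefficients with independent covariates. A doubly robust equation for an odds ratio (Tchetgen Tchetgen, Robins and Rotnitzky, 2010) leaves a remainder of the order of the squared prediction error. Over a ball of radius $B$ in $\mathcal L_2$ this is $B/\sqrt n$, which is as large as the standard error even for fixed $B$.

We show that the true cost of the covariate is smaller, and that it changes at the *standard bound* $|\eta|\Delta=4$, where $\Delta$ is the largest neighborhood size. Kaiser (2007) proposed this bound to keep the centered parameters interpretable; Carter and Calder (2026) also examine undesirable behavior of centering. Up to logarithmic factors, the worst cases over graphs and curves are as follows.

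| Model | Minimax error for $\eta$ | Root-$n$ threshold |
|---|---|---|
| Uncentered, any strength | $n^{-1/2}+B^2/n$ | $B^2\approx n^{1/2}$ |
| Centered, inside the standard bound | $n^{-1/2}+B^2/n$ | $B^2\approx n^{1/2}$ |
| Centered, beyond it ($B^2\le n^{1/2}$) | $n^{-1/2}+(B^2/n)^{2/3}$ | $B^2\approx n^{1/4}$ |

For the uncentered model, and for testing $\eta=0$ in either model, we also find the exact order design by design.

Several ingredients have precedents. We use Besag's coding device and the odds-ratio equation cited above. Undersmoothing and higher-order corrections are studied by Robins et al. (2008), Newey and Robins (2018) and Bonhomme, Jochmans and Weidner (2026). Conditioning on a noisy, approximately sufficient statistic is the idea of Barber and Janson (2022). One preliminary estimator is built from tests, as in Birgé (2006). The lower bounds use mixtures, as Wang et al. (2008) do for variance estimation, together with the identity of Hirsch (1983) and the soft-covering idea of Wyner (1975). The new steps are a bias–variance bound for logistic fitted values under an arbitrary design, a way to select a linearization point when the regression parameter is not identifiable, and the use of a fold in the centering map to imitate dependence.

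Section 2 describes the model, Section 3 the estimators and Section 4 the results. Section 5 contains concluding remarks. The assumptions are listed in the Appendix, and all proofs are in Sections S1–S4.

## 2. Model

### 2.1 Review of Markov Random Fields

Sites $1,\dots,n$, with $n\ge3$, form an undirected graph. The neighborhood of site $i$ is $N_i$, and $1\le|N_i|\le\Delta$. Write $\sigma(z)=1/(1+e^{-z})$ and $S_i=\sum_{k\in N_i}Y_k$. The autologistic model for $Y\in\{0,1\}^n$ specifies
$$P(Y_i=1\mid Y_k,\ k\ne i)=\sigma(h_i+\eta S_i).$$
Its joint mass function is proportional to $\exp(\sum_i h_iy_i+\eta\sum_{\{i,j\}}y_iy_j)$, where the second sum is over edges. We observe one realization. A repeating lattice is the special case of a graph with many identical components.

### 2.2 The Untruncated Model with a Functional Covariate

The linear predictor at site $i$ is
$$u_i=\alpha+\int\beta(t)X_i(t)\,dt=\langle x_i,b\rangle,\qquad x_i=(1,X_i),\quad b=(\alpha,\beta).$$
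We condition on the covariates and allow the $x_i$ to be arbitrary elements of a Hilbert space. Their spatial structure is therefore unrestricted. Only the projection of $b$ on their span matters, so without loss we write $u=Xb$ with $X$ an $n\times n$ matrix and $b\in\mathbb R^n$.

The *uncentered* and *centered* models are, respectively,
$$h_i(\eta,u)=u_i\qquad\text{and}\qquad h_i(\eta,u)=u_i-\eta\sum_{k\in N_i}\sigma(u_k).$$
The second is the binary model of Kim, Kaiser and Dai (2024), without truncation. For known $M,B>0$ and $L\ge1$, the parameter space is
$$|\eta|\le M,\qquad u\in\mathcal U=\{Xb:\ |b|\le B,\ \|Xb\|_\infty\le L\}.$$
Here $|\cdot|$ is the Euclidean norm. The space lies inside the standard bound when $M\Delta<4$.

## 3. Estimation

### 3.1 An Oracle Estimating Function

Choose a set of edges, no two of which share a site or are joined by an edge. Greedy selection gives at least $n/(4\Delta^2)$ of them. Place each site in a set $V_0$ independently with probability $1/2$. Let $F$ consist of the chosen edges with no end in $V_0$, oriented arbitrarily.

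Let $\mathcal G$ be generated by $V_0$ and the responses at sites not covered by $F$. For $(i,j)\in F$, the sums $S_{ij}=S_i-Y_j$ and $S_{ji}=S_j-Y_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(Y_i,Y_j)$ are independent, with
$$p_{ij}(a,a')\propto\exp\{(h_i+\eta S_{ij})a+(h_j+\eta S_{ji})a'+\eta aa'\}.\tag{1}$$
Put $\pi_{ij}=\sigma(h_i+\eta S_{ij})$. An oracle who knew these probabilities could use
$$\Psi(t)=\sum_{(i,j)\in F}e^{-tY_iY_j}(Y_i-\pi_{ij})(Y_j-\pi_{ji}).$$
By (1), the terms of $\Psi(\eta)$ are conditionally independent and centered. Let $J$ be the sum of their squares. We also have
$$\Psi(t)=\Psi(\eta)+(e^{\eta-t}-1)H,\qquad H=e^{-\eta}\sum_{(i,j)\in F}Y_iY_j(1-\pi_{ij})(1-\pi_{ji}).\tag{2}$$

### 3.2 Three Smoothers

Fix a trial value $t\in[-M,M]$. Retain each pair independently with probability $\exp(-M-tY_iY_j)$. This thinning changes the interaction in (1) from $\eta$ to $\eta-t$. Let $A$ and $A'$ be the vectors of first and second responses in the retained pairs. For $v\in\mathbb R^n$ define, over the retained pairs,
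$$g(v)=\big(h_i(t,v)+tS_{ij}\big),\qquad \mu(v)=\sigma(g(v)).$$
If $t=\eta$, then $A$ and $A'$ are conditionally independent and $A$ has mean $\mu(u)$.

We compute fitted values $\hat A$ from $A$ by one of the smoothers below, and $\hat A'$ from $A'$ in the same way with independent randomization. Averaging over the thinning and this randomization, set
$$\hat\Psi(t)=e^{M}\,\mathsf E\big[\langle A-\hat A,\ A'-\hat A'\rangle\mid Y,V_0\big].$$

**Smoother I (uncentered model).** Here $g(u)=o+Wb$, where $o=(tS_{ij})$ and $W$ consists of rows of $X$. Choose $\lambda>0$ and put $\tau^2=n\lambda$. Draw a standard normal vector $\xi$, and define $Z=W^\top A+\tau\xi$ and
$$\hat A=\frac{\sum_a a\exp\{o^\top a-|Z-W^\top a|^2/(2\tau^2)\}}{\sum_a\exp\{o^\top a-|Z-W^\top a|^2/(2\tau^2)\}}.\tag{3}$$
The sums are over binary vectors.

**Smoother II (centered model, $M\Delta<4$).** Let $\hat v$ be the estimator of $u$ in Lemma 3, which uses only $V_0$ and the responses in it. Apply (3) with
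$$W=\dot g(\hat v)X,\qquad o=g(\hat v)-\dot g(\hat v)\hat v,\qquad\tau^2=\log n.$$
A dot denotes the Jacobian.

**Smoother III (centered model, any $M$).** Suppose $\nu=B^2\log^3n/n\le1$, and put $\tau^2=\nu^{-1/3}$. Define
$$W_v=\dot\mu(v)X,\qquad \Pi_v=W_v(W_v^\top W_v+\tau^2I)^{-1}W_v^\top .$$
Let $\Pi_v^\circ$ be $\Pi_v$ with its diagonal set to zero. Over a smallest sup-norm $\nu^{1/6}$-net of $\mathcal U$, choose $\hat v$ to minimize
$$\{A-\mu(v)\}^\top(I-\Pi_v^\circ)\{A-\mu(v)\}.\tag{4}$$
Then set $\hat A=\mu(\hat v)+\Pi_{\hat v}\{A-\mu(\hat v)\}$. The point $\hat v$ need not be close to $u$. It only has to give a good linear approximation to $\mu(u)$.

### 3.3 The Estimators

Let $(\tilde\eta,\tilde u)$ maximize the product of the probabilities (1) over the finite set in Lemma 1. Substituting it in $\pi_{ij}$, $H$ and $J$ gives $\tilde\pi_{ij}$, $\tilde H$ and $\tilde J$.

Let $\check\eta$ minimize $|\hat\Psi(t)|$ over the grid points $t\in n^{-1/2}\mathbb Z\cap[-M,M]$ with $|t-\tilde\eta|\le\delta_0$. The small constant $\delta_0$ is fixed in Section S3. For confidence intervals we take one further step,
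$$\hat\eta=\check\eta+\hat\Psi(\check\eta)/\tilde H .$$
An estimator is set to zero when its definition is void.

## 4. Asymptotic Inference

### 4.1 Notation

Positive constants $c,C$ depend only on $\Delta,M,L$, and may change from line to line. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $XX^\top/n$, and define
$$\Gamma(\lambda)=\sum_{k=1}^n\log(1+\lambda_k/\lambda),\qquad\lambda^*=\inf\{\lambda>0:\Gamma(\lambda)\le c_0n\}.$$
The constant $c_0$ is fixed in Section S3. The minimax risk for a given graph and design is
$$\mathcal R=\inf_{\bar\eta}\ \sup_{|\eta|\le M,\ u\in\mathcal U}\mathsf E|\bar\eta-\eta|.$$
Each smoother has a variance index $\gamma$ and a bias index $K$:

| Smoother | $\gamma$ | $K$ |
|---|---|---|
| I | $\Gamma(\lambda)$ | $nB^2\lambda$ |
| II | $n/\log n$ | $B^2\log^2n$ |
| III | $n\nu^{1/3}$ | $n\nu^{2/3}$ |

### 4.2 Main Results

The assumptions are stated in the Appendix. We begin with bounds that hold for each design separately.

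**Theorem 1.** *Suppose (A1) holds.*

*(a) In both models, $\mathcal R\ge c\min\{1,\ n^{-1/2}+B^2\lambda_n\}$.*

*(b) In the uncentered model, $\mathcal R\le C(n^{-1/2}+B^2\lambda^*)$.*

*(c) If (A3) also holds, then in the uncentered model*
$$\mathcal R\asymp\min\{1,\ n^{-1/2}+B^2\lambda_n\},$$
*with constants that also depend on those in (A3).*

**Remark 1.** Under (A2) we have $\lambda^*\le1/(c_0n)$, so (b) gives $n^{-1/2}+B^2/n$. If instead $X$ has rank $p$, we can reparameterize so that its nonzero eigenvalues $\lambda_k$ equal one. Then $|b|\le L$ holds automatically, and (b) gives $n^{-1/2}+e^{-cn/p}$.

**Remark 2.** The proofs also show that, under (A1) and (A3), the minimax separation rate for testing $\eta=0$ is the rate in (c). This holds in the centered model as well as the uncentered one.

Our main result is the transition in the centered model.

**Theorem 2.** *Consider the centered model under (A1) and (A2).*

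*(a) If $M\Delta<4$, then*
$$\mathcal R\le C\{n^{-1/2}+(B^2/n)\log^2n\}.$$
*On every graph, some design satisfying (A2) has $\mathcal R\ge c\min\{1,n^{-1/2}+B^2/n\}$.*

*(b) For every $M$,*
$$\mathcal R\le C\{n^{-1/2}+(B^2/n)^{2/3}\log^2n\}.$$

*(c) Let $M\Delta>4$ and $B^2\le n^{1/2}$, and let $n$ be a sufficiently large multiple of $\Delta+1$. On disjoint copies of the complete graph with $\Delta+1$ sites, some design satisfying (A2) has*
$$\mathcal R\ge c\{n^{-1/2}+(B^2/n)^{2/3}\}.$$

The upper bounds in both theorems are attained by $\check\eta$.

**Remark 3.** When neighbors share a covariate, the centered field is $z-\eta\Delta\sigma(z)$. Beyond the standard bound this function has a fold. Near the fold the covariate acts quadratically, and many weak quadratic effects can imitate an increase in $\eta$. Part (b) shows that no graph or design does worse than this, apart from logarithms.

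The last theorem shows that the cost of the covariate is asymptotically negligible below the thresholds.

**Theorem 3.** *Suppose (A1) holds, together with (A2) for Smoothers II and III. Let the graph, design and parameters vary arbitrarily with $n$, with $\Delta,M,L$ fixed. If $\gamma=o(n)$ and $K=o(n^{1/2})$, then*
$$\hat\eta-\eta=\Psi(\eta)/H+o_p(n^{-1/2}),\qquad \tilde H\tilde J^{-1/2}(\hat\eta-\eta)\xrightarrow{d}\mathsf N(0,1).$$

**Corollary 1.** *In the centered model, suppose (A1) and (A2) hold and $B^2=o(n^{1/4}/\log^3n)$. With Smoother III, the interval $\hat\eta\pm z\,\tilde J^{1/2}/\tilde H$, where $z>0$ is a standard normal quantile, has the nominal asymptotic coverage and length $O_p(n^{-1/2})$. This holds uniformly over graphs, designs and parameters, for every $M$. If $M\Delta<4$, Smoother II extends the range to $B^2=o(n^{1/2}/\log^2n)$.*

## 5. Concluding Remarks

Direct dependence can be separated from the effect of bounded covariate curves with any spatial structure, using one lattice and no truncation. For a fixed parameter function, $\eta$ is estimated to first order as well as by the oracle of Section 3.1. When the covariate effect is allowed to be more complex, the standard bound separates two minimax regimes.

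Some questions remain open. The lower bound in Theorem 2(c) uses a particular repeating lattice, and we do not know whether it holds on a large square lattice. We have not determined the rate at $M\Delta=4$, or whether the logarithms are needed. Our estimators use only a fraction of the edges, so we make no claim of efficiency. They also require the bounds $M,B,L$, and as defined they need exponential computing time.

## Appendix: Assumptions

**(A1)** Every site has between $1$ and $\Delta$ neighbors.

**(A2)** $\max_i|x_i|\le1$ and $B\ge1$.

**(A3)** For fixed constants $C_0,a_0>0$, we have $\lambda_k\le C_0(n/k)^{a_0}\lambda_n$ for all $k\le n$.

Bounded curves satisfy (A2) after rescaling $x_i$ and $b$. Assumption (A3) holds for every polynomial spectrum $\lambda_k\asymp k^{-a_0}$. It is used only to match the upper and lower bounds design by design.

## Supplement: Proofs

### S1. Tools

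For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Besides Hoeffding's inequality, we use four facts.

**(T1)** If two mass functions satisfy $p/p'\propto e^{f}$, and the range of $f$ has length $w$, then $\sum p^2/p'\le e^{w^2/4}$. Indeed, the logarithm of the left side is a second difference of a cumulant generating function whose second derivative is at most $w^2/4$.

**(T2)** Under (A2), for each $s>0$ the set $\mathcal U$ contains a sup-norm $s$-net $\mathcal N_s$ with $\log|\mathcal N_s|\le CB^2s^{-2}\log n$. This follows from the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), because $\mathsf E\|X\xi\|_\infty\le(2\log2n)^{1/2}$ for standard normal $\xi$.

**(T3)** Let $\varepsilon$ have independent coordinates, each in an interval of length one. If $\varphi$ is convex and $\Lambda$-Lipschitz, then $P\{\varphi(\varepsilon)>\mathsf E\varphi(\varepsilon)+\Lambda z\}\le e^{-z^2/2}$ for $z>0$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

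**(T4)** Let $\zeta$ have independent centered coordinates in $[-1,1]$. Let $\mathcal T$ be a finite family of matrices with zero diagonal that contains $0$. Write $d_1$ and $d_2$ for the operator and Frobenius distances, and $N(d_l,r)$ for the covering numbers of $\mathcal T$. For $q\ge1$, with probability at least $1-e^{-q}$,
$$\max_{T\in\mathcal T}|\zeta^\top T\zeta|\le C\sum_{l=1}^2\Big\{\int_0^\infty\{\log N(d_l,r)\}^{1/l}dr+q^{1/l}\operatorname{diam}_{d_l}\mathcal T\Big\}.$$
This combines the Hanson–Wright inequality (Rudelson and Vershynin, 2013) with Theorem 3.5 of Dirksen (2015).

### S2. Lemmas

Put $D=\log n+\inf_{\lambda>0}\{\Gamma(\lambda)+nB^2\lambda\}$. Under (A2), $\Gamma(\lambda)\le1/\lambda$, so $D\le\log n+2B\sqrt n$.

**Lemma 1.** *There is a finite subset of the parameter space such that, for $q\ge1$, with conditional probability at least $1-2e^{-q}$ given $\mathcal G$,*
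$$\sum_{(i,j)\in F}\{(\tilde\eta-\eta)^2+(\tilde\pi_{ij}-\pi_{ij})^2+(\tilde\pi_{ji}-\pi_{ji})^2\}\le C(D+q).$$

*Proof.* The principal directions with $\lambda_k<\lambda$ contribute at most $B(n\lambda)^{1/2}$ to $|Xb|$. By comparing volumes, the ellipsoid in the remaining directions is covered by
$$\prod_{\lambda_k\ge\lambda}3(\lambda_k/\lambda)^{1/2}\le e^{C\Gamma(\lambda)}$$
balls of that radius. Take $\lambda$ nearly attaining the infimum in $D$, move the centers into $\mathcal U$, and combine them with the grid for $\eta$. The resulting set has at most $e^{CD}$ points. For each $\theta=(\eta,u)$, it contains a point $\theta^*$ with $n(\eta-\eta^*)^2+|u-u^*|^2\le CD$.

Let $\mathcal L$ be the product of the probabilities (1). By (T1), $\mathsf E[\mathcal L(\theta)/\mathcal L(\theta^*)\mid\mathcal G]\le e^{CD}$. Also, for every $\theta'$,
$$\mathsf E[\{\mathcal L(\theta')/\mathcal L(\theta)\}^{1/2}\mid\mathcal G]\le e^{-d^2(\theta')/2},\qquad d^2(\theta')=\sum_F\sum_{a,a'}\big(p_{ij}^{1/2}-p_{ij}'^{\,1/2}\big)^2 .$$
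Markov's inequality and a union bound give $d^2(\tilde\eta,\tilde u)\le C(D+q)$ with the stated probability. All probabilities (1) are at least $c$ on the parameter space. Hence $\eta$, $\pi_{ij}$ and $\pi_{ji}$ are Lipschitz functions of them. ∎

The next lemma analyzes (3). Let $A$ have independent Bernoulli coordinates with logits $o+Wb+\rho$, where $\rho$ is a fixed vector. Put $r=\hat A-\mathsf EA$, and let
$$\gamma_0\ge\log\det(I+W^\top W/\tau^2),\qquad k\ge\tau^2|b|^2+|\rho|^2 .$$

**Lemma 2.** *Let $q\ge1$.*

*(a) $\big\||r|\big\|_q\le C(\gamma_0+k+q)^{1/2}$.*

*(b) There is a vector $\varepsilon$ with independent centered coordinates, each in an interval of length one, such that every seminorm $\varphi\le\Lambda|\cdot|$ satisfies*
$$\|\varphi(r)\|_q\le\mathsf E\varphi(\varepsilon)+C\Lambda(k+q)^{1/2}.$$

*(c) Let $(A',\hat A')$ be an independent pair of the same kind and dimension, with the same bounds $\gamma_0,k$. Then*
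$$\big\|\langle A-\hat A,A'-\hat A'\rangle-\langle A-\mathsf EA,A'-\mathsf EA'\rangle\big\|_q\le C\{(q\gamma_0)^{1/2}+k+q\}.$$

*Proof.* Let $P$ be the law of $(A,Z)$. Define a second law $Q$ under which $A$ has logits $o+Wb$ and
$$Z=W^\top A+\tau\xi+\tau^2b .$$
On expanding the square in the Gaussian density, $b$ cancels from the conditional law of $A$ given $Z$. Thus $\hat A=\mathsf E_Q[A\mid Z]$.

By (T1) and the formula for a Gaussian shift, $\mathsf E_Q(dP/dQ)^2\le e^k$. Consequently, for any $U\ge0$,
$$\mathsf E_PU\le e^{k/2}(\mathsf E_QU^2)^{1/2}.\tag{5}$$
Let $\varepsilon=A-\mathsf E_QA$ under $Q$, and put $r_Q=\hat A-\mathsf E_QA=\mathsf E_Q[\varepsilon\mid Z]$. Since $|r-r_Q|\le|\rho|/4\le k^{1/2}$, it suffices to prove (a) and (b) for $r_Q$.

(a) Under $Q$, recenter $Z$, divide by $\tau$ and rotate. The coordinates that depend on $A$ become $d_l\langle w_l,\varepsilon\rangle+\xi_l$. Here the $d_l>0$ are singular values of $W/\tau$ and the $w_l$ are orthonormal. Let $f(z\mid a)$ and $f(z)$ be the conditional and marginal densities of these coordinates. Let $\bar f$ be the density of independent $\mathsf N(0,1+d_l^2)$ variables. Gaussian integration gives
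$$\mathsf E_Q\Big[\frac{f(Z\mid A)}{\bar f(Z)}\,\Big|\,A\Big]=\prod_l\frac{1+d_l^2}{(1+2d_l^2)^{1/2}}\exp\Big\{\frac{d_l^2\langle w_l,\varepsilon\rangle^2}{1+2d_l^2}\Big\}.$$
Linearizing the squares with auxiliary Gaussian variables and applying Hoeffding's lemma yields
$$\mathsf E\exp\sum_lc_l\langle w_l,\varepsilon\rangle^2\le\prod_l(1-c_l/2)^{-1/2},\qquad 0\le c_l<2.$$
Therefore
$$\mathsf E_Q\frac{f(Z\mid A)}{\bar f(Z)}\le\prod_l\frac{1+d_l^2}{(1+3d_l^2/2)^{1/2}}\le e^{\gamma_0/2}.$$

Put $\ell=f(Z\mid A)/f(Z)$. Since $\mathsf E_Q\{\bar f(Z)/f(Z)\}=1$, the Cauchy–Schwarz inequality gives $\mathsf E_Q\ell^{1/2}\le e^{\gamma_0/4}$. The variational formula for relative entropy and Hoeffding's lemma give, for every vector $w$,
$$\langle w,r_Q\rangle\le\mathsf E_Q[\log\ell\mid Z]+|w|^2/8 .$$
Take $w=4r_Q$ and apply Jensen's inequality to obtain $\mathsf E_Qe^{|r_Q|^2}\le e^{\gamma_0/4}$. By (5), $\mathsf E_Pe^{|r_Q|^2/2}\le e^{k/2+\gamma_0/8}$, which proves (a).

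(b) The function $U(w)=\exp[\{\varphi(w)-\mathsf E\varphi(\varepsilon)\}_+^2/(4\Lambda^2)]$ is convex, and (T3) gives $\mathsf EU(\varepsilon)\le2$. Jensen's inequality gives $\mathsf E_QU(r_Q)\le2$. By (5), $\mathsf E_PU(r_Q)^{1/2}\le\sqrt2e^{k/2}$, which proves (b).

(c) The difference to be bounded is
$$-\langle A-\mathsf EA,r'\rangle-\langle r,A'-\mathsf EA'\rangle+\langle r,r'\rangle.$$
By independence, Hoeffding's inequality and (a), the first two terms have norm at most $C\{q(\gamma_0+k+q)\}^{1/2}$.

For the third, define the seminorm $\varphi(w)=\|\langle w,r'\rangle\|_q$. Applying (b) to $r'$ and the seminorm $|\langle w,\cdot\rangle|$ shows that $\varphi(w)\le C(k+q)^{1/2}|w|$. Taking $\varepsilon$ independent of $r'$, we also have
$$\mathsf E\varphi(\varepsilon)\le\|\langle\varepsilon,r'\rangle\|_q\le C\{q(\gamma_0+k+q)\}^{1/2}.$$
Finally, $\|\langle r,r'\rangle\|_q=\|\varphi(r)\|_q$ by independence. A second application of (b) completes the proof. ∎

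**Lemma 3.** *In the centered model, suppose (A1) and (A2) hold and $M\Delta<4$. For each $|t|\le M$ there is an estimator $\hat v\in\mathcal U$, depending only on $V_0$ and the responses in $V_0$, with the following property. If $q\ge1+n(\eta-t)^2$, then with probability at least $1-Ce^{-q}$,*
$$\sum_i(\hat v_i-u_i)^4\le C(B^2\log^2n+n^{1/3}q^{2/3}).$$

*Proof.* Write $h(v)=h(t,v)$. Since $\sigma'\le1/4$, the vector norms satisfy
$$\|h(v)-h(v')\|_\infty\le2\|v-v'\|_\infty,\qquad\|h(v)-h(v')\|_4\ge(1-M\Delta/4)\|v-v'\|_4.\tag{6}$$
Consider the dyadic scales $s\in[1/n,1]$. For $v',v''\in\mathcal N_s$, define
$$\phi_i=\operatorname{sign}\{h_i(v')-h_i(v'')\}\,1\{|h_i(v')-h_i(v'')|>5s\},$$
and let $\Phi_s$ be the set of nonzero vectors so obtained. Let $\omega_i$ indicate that $i$ and all its neighbors belong to $V_0$. Define
$$T_\phi(v)=\sum_i\omega_i\phi_i\{Y_i-\sigma(h_i(v)+tS_i)\}.$$
Choose $\hat v\in\mathcal U$ to minimize $\max_s\max_{\phi\in\Phi_s}s|T_\phi(v)|/|\phi|$, with an empty maximum taken as zero.

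Partition the sites into at most $\Delta^2+1$ classes, within which graph distances are at least three. Within a class the $\omega_i$ are independent. The responses in a class are conditionally independent given $V_0$ and all other responses. Put $\Lambda^2=B^2\log n+q$. Hoeffding's inequality, (T2) and a union bound show that, with probability at least $1-Ce^{-q}$, for all $s$ and $\phi\in\Phi_s$,
$$\Big|\sum_i\omega_i\phi_i\{Y_i-\sigma(h_i(\eta,u)+\eta S_i)\}\Big|+\Big|\sum_i(\omega_i-\mathsf E\omega_i)|\phi_i|\Big|\le C|\phi|\Lambda/s.$$
Replacing $\eta$ by $t$ in the first sum changes it by at most $C|\eta-t||\phi|^2\le Cq^{1/2}|\phi|$. The criterion is therefore at most $C\Lambda$ at $u$, and hence also at $\hat v$.

Put $d=h(u)-h(\hat v)$. At scale $s$, take $v'$ and $v''$ within $s$ of $u$ and $\hat v$. By (6), the resulting $\phi$ satisfies $\phi_id_i\ge s$ on its support. Its support contains every $i$ with $|d_i|>9s$. Since $\sigma'\ge c$ on the relevant range and $\mathsf E\omega_i\ge c$,
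$$C|\phi|\Lambda/s\ \ge\ T_\phi(\hat v)-T_\phi(u)\ \ge\ cs\sum_i\omega_i|\phi_i|\ \ge\ cs|\phi|^2-C|\phi|\Lambda .$$
Thus $\#\{i:|d_i|>9s\}\le|\phi|^2\le C\Lambda^2/s^4$. As $\|d\|_\infty\le4L$, summing over scales gives
$$\sum_id_i^4\le C+C\sum_s\min(ns^4,\Lambda^2)\le CB^2\log^2n+C\sum_s\min(ns^4,q).$$
The last sum is at most $q^{2/3}\sum_s(ns^4)^{1/3}\le Cn^{1/3}q^{2/3}$. The second inequality in (6) finishes the proof. ∎

**Lemma 4.** *Suppose (A1) and (A2) hold, and fix $\mathcal G$ and the retained set. Let all coordinates of $A$ and $A'$ be independent Bernoulli variables, with mean vectors $\mu(u)$ and $\mu'(u)$. For Smoother III and $q\ge1$,*
$$\big\|\langle A-\hat A,A'-\hat A'\rangle-\langle A-\mu(u),A'-\mu'(u)\rangle\big\|_q\le C\{K+(q\gamma)^{1/2}+q\}.$$

*Proof.* Throughout, primes refer to the second responses. Put $s_0=\nu^{1/6}$ and $P_v=I-\Pi_v$. By (T2), the net has log-cardinality at most $CK$.

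*Step 1: matrix bounds.* Each coordinate of $\mu$ depends on at most $\Delta+1$ coordinates of $v$ and has bounded first and second derivatives. Hence the rows of $W_v$ have norm at most $C$, and the rows of $W_v-W_w$ have norm at most $C\|v-w\|_\infty$. Since $\gamma=n/\tau^2$, it follows that
$$(\Pi_v)_{ii}\le C/\tau^2,\qquad\|\Pi_v\|_F^2\le C\gamma,\qquad\|\Pi_v-\Pi_w\|_F\le C\gamma^{1/2}\|v-w\|_\infty.\tag{7}$$
For the last bound, use $\|P_vW_v\|_{\rm op}\le\tau/2$ and the identity
$$P_v-P_w=\tau^{-2}P_v\{(W_w-W_v)W_w^\top+W_v(W_w-W_v)^\top\}P_w .$$

*Step 2: quadratic terms.* Let $\zeta=A-\mu(u)$ and $\zeta'=A'-\mu'(u)$. As $v,w$ range over the net, consider
$$\zeta^\top\Pi_v^\circ\zeta,\qquad\zeta'^\top\Pi_w'^\circ\zeta',\qquad\zeta^\top(P_vP_w'-I)\zeta'.$$
Each is a quadratic form in $(\zeta,\zeta')$ with zero diagonal and operator norm at most $2$. By (7), its Frobenius norm is at most $C\gamma^{1/2}$, and its matrix is $C\gamma^{1/2}$-Lipschitz from the sup norm of $(v,w)$ to the Frobenius norm.

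The operator-norm integral in (T4) is at most $CK$. By (T2), the Frobenius integral is at most
$$C\gamma^{1/2}\int_0^C\min\{K^{1/2},\ B(\log n)^{1/2}/s\}\,ds\le C\gamma^{1/2}\{s_0K^{1/2}+B\log^{3/2}n\}\le CK.$$
So, with probability at least $1-Ce^{-q}$, all these forms are bounded in absolute value by $CE_q$, where $E_q=K+(q\gamma)^{1/2}+q$.

*Step 3: the selected point.* Put
$$d_v=\mu(u)-\mu(v),\qquad Q_v=I-\Pi_v^\circ=P_v+\operatorname{diag}\Pi_v,\qquad \ell(v)=d_v^\top Q_vd_v .$$
Then $0\preceq P_v\preceq Q_v\preceq2I$, and criterion (4) equals
$$|\zeta|^2-\zeta^\top\Pi_v^\circ\zeta+2\zeta^\top Q_vd_v+\ell(v).$$
By Hoeffding's inequality and a union bound, with probability at least $1-Ce^{-q}$,
$$|\zeta^\top Q_vd_v|\le C\{(K+q)\ell(v)\}^{1/2}\quad\text{throughout the net.}$$

Let $v^*=Xb^*$, with $|b^*|\le B$, be a net point within $s_0$ of $u$. Taylor's theorem shows that $d_{v^*}-W_{v^*}(b-b^*)$ has coordinates bounded by $Cs_0^2$. We use the ridge identity
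$$d^\top P_vd=\min_{\bar b}\{|d-W_v\bar b|^2+\tau^2|\bar b|^2\}.$$
Together with (7), it gives
$$\ell(v^*)\le C(ns_0^4+\tau^2B^2+ns_0^2/\tau^2)\le CK.$$
Comparing the criterion at $\hat v$ and $v^*$ now yields $\ell(\hat v)\le CE_q$. The same argument gives $\ell'(\hat v')\le CE_q$.

*Step 4: conclusion.* We have $A-\hat A=P_{\hat v}(\zeta+d_{\hat v})$. The difference in the lemma is therefore the value at $(v,w)=(\hat v,\hat v')$ of
$$\zeta^\top(P_vP'_w-I)\zeta'+\zeta^\top P_vP'_wd'_w+\zeta'^\top P'_wP_vd_v+\langle P_vd_v,P'_wd'_w\rangle .$$
Step 2 bounds the first term. Since $|P_vd_v|^2\le\ell(v)$, a union bound over pairs of net points bounds the next two terms by
$$C[(K+q)\{\ell(v)+\ell'(w)\}]^{1/2}.$$
The last term is at most $\{\ell(v)\ell'(w)\}^{1/2}$. The total is thus at most $CE_q$ with probability at least $1-Ce^{-q}$. Integrating this tail bound, which holds for all $q\ge1$, proves the lemma. ∎

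**Proposition 1.** *For each smoother, under its assumptions, fix $|t|\le M$ and put $\delta=\eta-t$. If $q\ge1+n\delta^2$, then with probability at least $1-Ce^{-q}$,*
$$|\hat\Psi(t)-\Psi(t)|\le C\{K+(q\gamma)^{1/2}+q+n^{1/3}q^{2/3}\}.$$

*Proof.* Let $\pi,\pi'$ collect the probabilities $\pi_{ij},\pi_{ji}$ over the retained pairs, and put
$$R=\langle A-\hat A,A'-\hat A'\rangle-\langle A-\pi,A'-\pi'\rangle .$$
Then $\hat\Psi(t)-\Psi(t)=e^M\mathsf E[R\mid Y,V_0]$.

Condition on $\mathcal G$ and the retained set. The retained pairs have law (1) with the interaction term replaced by $\delta aa'$. Let $P_0$ make all coordinates of $A,A'$ independent, with means $\mu(u),\mu'(u)$. By (T1), the true conditional law $P$ satisfies $\mathsf E_0(dP/dP_0)^2\le e^{Cn\delta^2}\le e^{Cq}$. Hence
$$\|R\|_{L^q(P)}\le C\|R\|_{L^{2q}(P_0)} .$$

The coordinates of $\pi-\mu(u)$ and $\pi'-\mu'(u)$ are $O(|\delta|)$. Replacing $\pi,\pi'$ by $\mu(u),\mu'(u)$ therefore changes $R$, in $L^{2q}(P_0)$, by at most $C\{(qn)^{1/2}|\delta|+n\delta^2\}\le Cq$.

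For Smoother I, apply Lemma 2(c) with $\rho=0$ and $W^\top W\preceq X^\top X$. For Smoother III, apply Lemma 4. For Smoother II, apply Lemma 2(c) with
$$\gamma_0\le Cn/\log n,\qquad|\rho|^2\le C\sum_i(\hat v_i-u_i)^4,$$
where the second bound is Taylor's theorem. The last sum is $\mathcal G$-measurable and is bounded by Lemma 3.

These bounds are uniform in the retained set. Jensen's inequality transfers them to the conditional $L^q$ norm of $\hat\Psi(t)-\Psi(t)$ given $\mathcal G$. Markov's inequality completes the proof. ∎

### S3. Upper Bounds and Asymptotic Normality

We first show that, for a small constant $c_1$,
$$\gamma+K+D\le c_1n\quad\Longrightarrow\quad\mathsf E|\check\eta-\eta|\le C(n^{-1/2}+K/n).\tag{8}$$

Let $1\le q_0\le n$. Apply Proposition 1 at each grid point with $q=q_0+n\delta^2$. The sum of $e^{-n\delta^2}$ over the grid is bounded. So, with probability at least $1-Ce^{-q_0}$, every grid point satisfies
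$$|\hat\Psi(t)-\Psi(t)|\le C_1\Big[K+(q_0\gamma)^{1/2}+n^{1/3}q_0^{2/3}+n|\delta|\{(\gamma/n)^{1/2}+|\delta|^{1/3}\}\Big].\tag{9}$$

By Hoeffding's inequality, outside an event of probability $Ce^{-q_0}+Ce^{-cn}$,
$$|F|\ge cn,\qquad cn\le H\le Cn,\qquad|\Psi(\eta)|\le C(nq_0)^{1/2}.$$
Then (2) gives $c_2n|\delta|\le|\Psi(t)-\Psi(\eta)|\le Cn|\delta|$ for a constant $c_2$.

Choose $\delta_0$ and $c_1$ so that $C_1\{c_1^{1/2}+(2\delta_0)^{1/3}\}\le c_2/2$. Decrease $c_1$ until $n^{-1/2}\le\delta_0/2$, which is possible because $D\ge\log n$. Decrease it further until Lemma 1 gives $|\tilde\eta-\eta|\le\delta_0/2$ with probability at least $1-Ce^{-cn}$. On these events, every grid point with $|\delta|\le2\delta_0$ satisfies
$$\tfrac12c_2n|\delta|-C\{K+(nq_0)^{1/2}\}\le|\hat\Psi(t)|\le C\{n|\delta|+K+(nq_0)^{1/2}\}.\tag{10}$$

All candidates for $\check\eta$ are such points, and one of them has $|\delta|\le n^{-1/2}$. Hence
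$$|\check\eta-\eta|\le C\{K/n+(q_0/n)^{1/2}\}.$$
Integrating over $q_0$ and using $|\check\eta-\eta|\le2M$ proves (8).

*Proof of Theorem 1(b).* Set $c_0=c_1/5$, and use Smoother I with any $\lambda$ satisfying $\Gamma(\lambda)\le c_0n$. If $K\le c_0n$ and $\log n\le c_0n$, then (8) applies. Otherwise the bound $C(n^{-1/2}+B^2\lambda)$ follows from $|\check\eta-\eta|\le2M$. Let $\lambda$ decrease to $\lambda^*$. ∎

*Proof of Theorem 1(c), given part (a).* Under (A3), if $\lambda_n=0$ then $X=0$ and $\lambda^*=0$. Otherwise
$$\Gamma(C_2\lambda_n)\le n\int_0^1\log(1+C_0z^{-a_0}/C_2)\,dz\le c_0n$$
for a large constant $C_2$. Thus $\lambda^*\le C_2\lambda_n$. ∎

*Proof of the upper bounds in Theorem 2.* Use (8) with Smoother II for (a) and Smoother III for (b). Since $D\le\log n+2B\sqrt n$, the hypothesis of (8) holds when $n$ is large and $K/n$ is small. In all other cases the asserted bounds are trivial. ∎

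*Proof of the upper bound in Remark 2.* At $t=0$ the centered model also has $g(u)=Wb$. So Proposition 1 and (10) hold there for Smoother I in both models. Reject when $|\tilde\eta|>\delta_0$ or $|\hat\Psi(0)|>C\{K+(nq_0)^{1/2}\}$. By (10), both error probabilities are at most $Ce^{-q_0}+Ce^{-cn}$ once $|\eta|$ exceeds a large multiple of $K/n+(q_0/n)^{1/2}$. ∎

*Proof of Theorem 3 and Corollary 1.* The hypotheses imply $D=o(n)$. By (8), $\delta=\eta-\check\eta=O_p(n^{-1/2})$. Then (9) and (2) give
$$\hat\Psi(\check\eta)=\Psi(\eta)+H\delta+o_p(n^{1/2}).$$
Lemma 1 and the Cauchy–Schwarz inequality give $\tilde H=H+o_p(n)$ and $\tilde J=J+o_p(n)$. Since $H\ge cn$ with probability tending to one, the stated expansion follows.

Given $\mathcal G$, the terms of $\Psi(\eta)$ are independent, centered and bounded. Each has variance at least $c$, because with probability at least $c$ it equals $\pi_{ij}\pi_{ji}\ge c$. Their total conditional variance is $J+o_p(n)$. The Berry–Esseen theorem, applied conditionally, gives the normal limit.

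The corollary follows by substituting the values of $\gamma$ and $K$. Uniformity holds because the theorem allows arbitrary sequences of graphs, designs and parameters. ∎

### S4. Lower Bounds

We use the standard two-mixture argument. If mixtures of model laws with $\eta=\eta_0$ and $\eta=\eta_1$ are within total variation distance $1/2$, then $\mathcal R\ge|\eta_1-\eta_0|/4$.

*Proof of Theorem 1(a).* Take $u=0$. At $\eta=0$ the responses are independent fair coins. The likelihood ratio at $\eta$ is proportional to $e^{\eta T}$, where $T$ is the sum over edges of $y_iy_j$ in the uncentered model, or of $(y_i-\frac12)(y_j-\frac12)$ in the centered model. Changing one response changes $T$ by at most $\Delta$. By the bounded differences inequality, the relative entropy is
$$\log\mathsf E_0e^{\eta(T-\mathsf E_0T)}\le n\Delta^2\eta^2/8.$$
This gives the term $n^{-1/2}$.

Next put $r=\min\{1,B\lambda_n^{1/2}\}$, and suppose $r>0$. Every $u\in[-r,r]^n$ equals $Xb$ with $|b|\le|u|/(n\lambda_n)^{1/2}\le B$, so it lies in $\mathcal U$. Take $w=cr$ and $\delta=2\log\cosh w\asymp r^2$, with $c$ small enough that $\delta\le M$ and $\Delta(w+\delta/2)\le r$. For $y,y'\in\{0,1\}$,
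$$e^{\delta yy'}=\tfrac12\sum_{s=\pm1}\exp\{(\delta/2+sw)(y+y'-1)\}.$$
Multiply this identity over all edges. It shows that the law with $(\eta,u)=(\delta,0)$ is exactly a mixture of laws with $\eta=0$. In the uncentered model the components have $u_i=\sum_{j\in N_i}(\delta/2+s_{ij}w)$. In the centered model they have $u_i=\sum_{j\in N_i}s_{ij}w$. Here $s_{ij}=s_{ji}=\pm1$. All these vectors lie in $\mathcal U$, so $\mathcal R\ge c\delta$. ∎

Both comparisons have $\eta=0$ as one hypothesis, which proves the lower bound in Remark 2. For Theorem 2(a), take $x_i=(1,\phi_i)/\sqrt2$ with orthonormal curves $\phi_i$. Then (A2) holds and $\lambda_n=1/(2n)$.

*Proof of Theorem 2(c).* By Theorem 1(a), it suffices to find a design with $\mathcal R\ge c(B^2/n)^{2/3}$. All sites in a component will share one covariate. If its linear predictor is $z$, the component has law
$$p_{\eta,h}(y)\propto\exp\{hT+\eta T(T-1)/2\},\qquad T=\sum_iy_i,\qquad h=f_\eta(z)=z-\eta\Delta\sigma(z).$$
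The derivatives of $p_{\eta,h}$ of each fixed order are bounded.

*Step 1: the fold.* For $\eta_0>4/\Delta$, the function $f=f_{\eta_0}$ has a critical point $z_0>0$ with $f''(z_0)>0$. As $\eta_0$ decreases to $4/\Delta$, we have $z_0\to0$ and $f$ tends to a strictly increasing function. We can therefore fix $\eta_0<M$ such that
$$z_0<1/4,\qquad f(-1/2)<f(z_0)<f(1/2).$$
Put $p=\lceil(nB^4)^{1/3}\rceil$ and $a^4=c_3p/n$, with $c_3$ a small constant. Then $n^{1/3}\le p\le2n^{2/3}$ and $na^{12}\le8c_3^3$.

Let $\xi\sim\mathsf N(0,1)$. Since $\mathsf Ef'(\alpha+a\xi)=f'(\alpha)+O(a^2)$, this expectation vanishes at some $\alpha_0=z_0+O(a^2)$. Define
$$\bar h=\mathsf Ef(\alpha_0+a\xi),\qquad\psi(\xi)=f(\alpha_0+a\xi)-\bar h .$$
Gaussian integration by parts gives $\mathsf E\{\xi\psi(\xi)\}=0$. Taylor's theorem gives
$$\psi(\xi)=\tfrac12f''(z_0)a^2(\xi^2-1)+O\{a^3(1+|\xi|^3)\}.$$
In particular, $w=\mathsf E\psi^2\asymp a^4$.

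*Step 2: the averaged law has stronger dependence.* Let $\bar p=\mathsf Ep_{\eta_0,\bar h+\psi(\xi)}$. Direct differentiation shows that
$$\partial_h^2p_{\eta,h}=2\partial_\eta p_{\eta,h}+(1-2\mathsf E_{\eta,h}T)\,\partial_hp_{\eta,h}.$$
Consequently,
$$\bar p=p_{\eta_1,h_1}+O(a^6),\qquad\eta_1=\eta_0+w,\qquad h_1=\bar h+O(a^4).$$
For large $n$ we have $\eta_1\le M$. By the intermediate value theorem, $h_1=f_{\eta_1}(\alpha_1)$ for some $|\alpha_1|\le1/2$.

Let $m=n/(\Delta+1)$. The probabilities $\bar p(y)$ and $p_{\eta_1,h_1}(y)$ are bounded below. Hence the chi-squared divergence between their $m$-fold products is at most $\exp(Cna^{12})-1$, which is small when $c_3$ is small.

*Step 3: the design.* Draw $z_1,\dots,z_m$ independently from $\mathsf N(0,I_p)$. Give the sites of component $l$ the covariate
$$x=2^{-1/2}\big(1,\ z_l/\sqrt{2p}\big).$$
The second entry is a vector of coefficients in an orthonormal system of curves. With probability tending to one, (A2) holds. The product $p_{\eta_1,h_1}^{\otimes m}$ is the model law at $\eta_1$ and $b=\sqrt2(\alpha_1,0)$.

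For the other hypothesis, take $\eta=\eta_0$ and
$$b=\sqrt2\big(\alpha_0,\ a\sqrt{2p}\,\omega\big),$$
with $\omega$ uniform on $\{\pm p^{-1/2}\}^p$. Then $|b|^2\le1/2+4pa^2\le B^2$ for small $c_3$. The linear predictors are $\alpha_0+a\langle z_l,\omega\rangle$. They all lie in $[-1,1]$ with probability tending to one over $(z,\omega)$.

*Step 4: the mixture is close to the averaged law.* Let $P_z$ be the mixture over $\omega$, and write $G_y(\xi)=p_{\eta_0,\bar h+\psi(\xi)}(y)$. Let $\omega'$ be an independent copy of $\omega$, and put $\varrho=\langle\omega,\omega'\rangle$. Then
$$1+\mathsf E_z\chi^2(P_z\,\|\,\bar p^{\otimes m})=\mathsf E_{\omega,\omega'}\Big[1+\sum_y\frac{\operatorname{Cov}\{G_y(\xi),G_y(\xi')\}}{\bar p(y)}\Big]^m,$$
where $\xi,\xi'$ are standard normal with correlation $\varrho$.

We have $\operatorname{Var}G_y(\xi)=O(a^4)$. Since $\mathsf E\{\xi\psi(\xi)\}=0$, we also have $\mathsf E\{\xi G_y(\xi)\}=O(a^4)$. The Hermite expansion of $G_y$ therefore gives
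$$|\operatorname{Cov}\{G_y(\xi),G_y(\xi')\}|\le C(a^8|\varrho|+a^4\varrho^2)\le C(a^{12}+a^4\varrho^2).$$
The variable $\varrho$ is an average of $p$ independent signs. Hence
$$1+\mathsf E_z\chi^2(P_z\,\|\,\bar p^{\otimes m})\le e^{Cna^{12}}(1-2Cna^4/p)^{-1/2},$$
which tends to one as $c_3\to0$, uniformly in $n$.

By Markov's inequality, for small $c_3$ and large $n$ some realization of $z$ has three properties:

- it satisfies (A2);
- at least nine tenths of the vectors $\omega$ give parameters in $\mathcal U$;
- $P_z$ is within total variation distance $1/4$ of $p_{\eta_1,h_1}^{\otimes m}$.

Restricting the mixture to those $\omega$ changes it by at most $1/10$ in total variation. Therefore
$$\mathcal R\ge w/4\ge cp/n\ge c(B^2/n)^{2/3}.\qquad∎$$

## References

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50, 2514–2544.

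Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 192–236.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Caragea, P. C. and Kaiser, M. S. (2009). Autologistic models with interpretable parameters. *J. Agric. Biol. Environ. Stat.* 14, 281–300.

Carter, J. B. and Calder, C. A. (2026). Markov random fields: structural properties, phase transition, and response function analysis. arXiv:2602.02771.

Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35, 608–621.

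Dagan, Y., Daskalakis, C., Dikkala, N., Goel, S. and Kandiros, A. V. (2021). Statistical estimation from dependent data. arXiv:2107.09773.

Daskalakis, C., Dikkala, N. and Panageas, I. (2019). Regression from dependent observations. *Proc. 51st ACM Symposium on Theory of Computing*.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20, no. 53.

Dou, W. W., Pollard, D. and Zhou, H. H. (2012). Estimation in functional regression for general exponential families. *Ann. Statist.* 40, 2421–2451.

Hirsch, J. E. (1983). Discrete Hubbard–Stratonovich transformation for fermion lattice models. *Phys. Rev. B* 28, 4059–4061.

Kaiser, M. S. (2007). Statistical dependence in Markov random field models. Preprint, Department of Statistics, Iowa State University.

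Kim, S., Kaiser, M. and Dai, X. (2024). Generalized linear models with spatial dependence and a functional covariate. arXiv:2402.13472.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Miles, J. and Bhattacharya, S. (2026). Inference in high-dimensional logistic regression under tensor network dependence. arXiv:2603.20082.

Müller, H.-G. and Stadtmüller, U. (2005). Generalized functional linear models. *Ann. Statist.* 33, 774–805.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

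Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97, 171–180.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 163–179.
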